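\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\Sp}{\mathcal S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bH}{\mathbf H}
\DeclareMathOperator{\cl}{cl}
\allowdisplaybreaks

\title{A level-crossing method for sharp bounds in instrumental variable models with a continuous treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a continuous treatment and unrestricted heterogeneity, instrumental variable bounds are the values of a linear program over laws of response paths. This article eliminates the path space from that program. We assume that individual first-stage slopes lie in a known compact convex set near the doses of interest, and that outcome paths are continuous. No monotonicity is needed, and the instrument may be a vector. Up to closure, the sharp identified set for the joint law of the potential outcomes at those doses is described by one conservation law per dose. Its discretization has no treatment grid and grows linearly with the instrument grid. The result yields an analogue of Pearl's instrumental inequality for continuous treatments. For monotone first stages it yields closed-form bounds, which stay sharp when the slopes are restricted at all doses. It also determines when continuity has identifying power. For smooth positive densities, a Lipschitz bound on the first stage gives informative bounds at every dose that the instrument moves people across. A weaker concave modulus of continuity that the data satisfy with slack gives no information.
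\end{abstract}

\section{Introduction}

An instrument restricts the effect of a discrete treatment even when individuals may differ in arbitrary ways \citep{bp97,kitagawa21}. Much less is known for a continuous treatment. \citet{g19} represents that model by two random paths, the treatment $X_z$ taken at each instrument value and the outcome $Y_x$ at each dose. Bounds on causal effects are then the values of a linear program over the joint law of the paths. With $q$ outcomes, $r$ doses and $s$ instrument values the program has $r^sq^r$ unknowns, a growth he calls the curse of cardinality. He approximates it by sampling paths, and reports informative bounds on Engel curves with continuity as the only shape restriction.

This raises two questions. Can continuity of the paths really identify anything? If so, can the sharp bounds be found without searching the path space? Later work has developed other numerical methods \citep{kks20}, most recently an entropic transport approximation with convergence guarantees \citep{cg26}. These methods still optimize over laws of paths, and they do not describe the solution.

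This article answers both questions. The identifying power can come entirely from the first stage. If a change in the instrument moves part of the population from below a dose $x$ to above it, those individuals pass through $x$. If their speed is bounded, they spend a definite amount of instrument time near $x$, and during that time their outcome $Y_x$ is observed. The observed density therefore limits how many individuals with a given value of $Y_x$ can have passed.

The main result, Theorem \ref{thm:main}, is a converse. When first-stage slopes are restricted near the doses $x_1,\dots,x_m$, this count of crossings exhausts the information in the model about the law of $(Y_{x_1},\dots,Y_{x_m})$. The difficulty is that an individual may visit a dose many times and must have the same outcome on each visit. We construct rapidly oscillating outcome paths that meet this requirement at all doses and reproduce the observed density exactly. The resulting program has $O(msq^m)$ unknowns on a grid, with $m=1$ for a counterfactual distribution and $m=2$ for a treatment effect.

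Three further theorems concern restrictions imposed at all doses. For a monotone first stage, Theorem \ref{thm:closed} gives the sharp bounds in closed form. Under a condition that can be checked in the data, the same formulas are sharp with a Lipschitz bound and no monotonicity. For general smooth positive data and a Lipschitz constant $M$, Theorem \ref{thm:global} shows that the crossing program is sharp up to $O(M^{-1/2})$ in total variation. Theorem \ref{thm:threshold} shows that Lipschitz continuity is the exact threshold for identifying power.

To my knowledge these are the first sharp and informative bounds for a continuously distributed treatment that use neither rank invariance nor a shape or quantitative restriction on the outcome equation. \citet{in09} assume rank invariance in the first stage, which is a limiting case of our model. \citet{tbs26} derive sharp transport bounds in generalized Roy models from their selection structure. \citet{kkkl18} and \citet{zhang26} bound the slope of the outcome path. \citet{g21} proves the conjecture of \citet{pearl95} that the unrestricted model is untestable, and shows that continuity conditions restrict how regularly the observed law varies with the instrument. The inequality obtained here can be violated by smooth positive densities.

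Several ingredients have precedents. The count of crossings is a form of Rice's formula \citep{aw09}. The individuals who cross a dose appear in \citet{agi00} and in \citet{kasy14}, and the corrigendum \citep{hhkm17} shows that monotonicity in the instrument does not suffice for point identification. The closed forms are trimming bounds of the kind found in \citet{hm95} and \citet{dg23}. The use of fast oscillations to satisfy a constraint exactly is in the spirit of \citet{nash54}.

Section \ref{sec:setup} describes the model and the idea. Section \ref{sec:formal} states the results. Section \ref{sec:practical} gives the finite program, Section \ref{sec:demo} works through an example, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Informal setup and examples}\label{sec:setup}

\subsection{The model}

The outcome $Y$ and the treatment $X$ take values in $[0,1]$, and the instrument $Z$ has support $\Z=[0,1]^d$. They satisfy
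\begin{equation}\label{eq:model}
Y=h(X,W),\qquad X=g(Z,W),\qquad Z\text{ independent of }W,
\end{equation}
where $h$ and $g$ are measurable and $W$ takes values in an arbitrary probability space. Write $Y_x=h(x,W)$ and $X_z=g(z,W)$. The data are the conditional density $p(y,x|z)$ of $(Y,X)$ given $Z=z$. Let $p(x|z)$, $F(x|z)$ and $Q(u|z)$ be the conditional density, distribution function and quantile function of $X$.

A model \eqref{eq:model} is \emph{compatible} if its paths $x\mapsto Y_x$ and $z\mapsto X_z$ are continuous and $(Y_{X_z},X_z)$ has density $p(\cdot,\cdot|z)$ for every $z$. Nothing further is ever assumed about $Y_x$ or its dependence on $X_z$.

\subsection{Counting crossings}

Fix a dose $x$, and suppose for the moment that $Y_x$ has a density $f$. Let $N(z,y)$ be the density of individuals with $Y_x=y$ and $X_z\le x$. The label $Y_x$ does not depend on $z$, so $N$ changes only when someone crosses $x$. Those at $x$ with label $y$ are observed, and have density $p(y,x|z)$. If $v(z,y)$ is their average slope $\nabla_zX_z$, then
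\begin{equation}\label{eq:informal}
-\nabla_zN(z,y)=v(z,y)\,p(y,x|z),\qquad 0\le N(z,y)\le f(y),\qquad \int N(z,y)\,dy=F(x|z).
\end{equation}
A convex restriction on individual slopes passes to $v$, and \eqref{eq:informal} then restricts $f$. Averaging $v$ over the observed outcomes gives
\[
\bar v(z,x)=-\nabla_zF(x|z)/p(x|z),
\]
the identified average slope of \citet{hm07}. What is unknown is how the slope varies with the outcome.

\subsection{Examples of slope restrictions}

\paragraph{Example 1: Imperfect compliance}\mbox{}\\
Let $Z$ be an assigned dose and $X$ the dose taken. If nobody changes their intake by more than the change in the assignment, then $|\partial_zX_z|\le1$. If defiers are also excluded, then $0\le\partial_zX_z\le1$.

\paragraph{Example 2: Engel curves}\mbox{}\\
In the application of \citet{g19}, $X$ measures total expenditure and $Z$ earnings. If no household spends less or saves less when it earns more, then the slope of expenditure in earnings lies in $[0,1]$. After taking logarithms and rescaling, this becomes $0\le\partial_zX_z\le b(z,X_z)$ for a known function $b$.

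\paragraph{Example 3: Sensitivity of control function methods}\mbox{}\\
Under rank invariance, $X_z=Q(U|z)$ for a scalar $U$, so everyone at $(z,x)$ has slope $\bar v(z,x)$. When $d=1$ and $\bar v>0$, one can relax this by allowing slopes in $[\bar v/\Gamma,\Gamma\bar v]$.

\section{The sharp identified set}\label{sec:formal}

\subsection{Assumptions and crossing plans}

The first assumption is maintained throughout.

\begin{assumption}[Observed law]\label{ass:data}
The density $p(y,x|z)$ is smooth and strictly positive on $[0,1]^2\times\Z$.
\end{assumption}

Fix doses $0<x_1<\dots<x_m<1$ and put $\bY=(Y_{x_1},\dots,Y_{x_m})$. A \emph{slope restriction} $\K$ is a family of nonempty compact convex sets $\K_j(z)\subset\mathbb R^d$, $j\le m$, that are continuous in $z$ for the Hausdorff distance. We write $\K^\varepsilon$ for the family of their closed $\varepsilon$-neighborhoods, and $B_M$ for the family in which every set is the centered ball of radius $M$.

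\begin{assumption}[Slopes near the doses]\label{ass:slope}
There is a constant $\delta>0$ with the following property. Almost surely, for each $j$, the path $X_z$ is locally Lipschitz on $\{z:|X_z-x_j|<\delta\}$, and $\nabla_zX_z\in\K_j(z)$ almost everywhere on that set.
\end{assumption}

The researcher need not know $\delta$. The identified set $\Theta(\K)$ consists of the laws of $\bY$ in compatible models that satisfy Assumption \ref{ass:slope}. Closures, denoted $\cl$, are taken in the weak topology. They do not change the bounds on $E[\psi(\bY)]$ for continuous $\psi$.

The rigorous form of \eqref{eq:informal} is as follows. Let $\mu$ be a probability measure on $[0,1]^m$. A \emph{crossing plan} for $\mu$ consists, for each $j$, of a finite nonnegative measure $\rho_j$ on $\Z\times[0,1]^m$ and measurable functions $n_j(z,y)\in[0,1]$ and $v_j(z,y)\in\K_j(z)$ such that:
\begin{itemize}
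\item[(P1)] $n_1\le\dots\le n_m$, and $\int n_j(z,y)\,\mu(dy)=F(x_j|z)$ for almost every $z$;
\item[(P2)] the $(z,y_j)$-marginal of $\rho_j$ has Lebesgue density $p(y_j,x_j|z)$;
\item[(P3)] $\iint n_j\nabla_z\psi\,d\mu\,dz=\int\psi\,v_j\,d\rho_j$ for all smooth $\psi(z,y)$ that vanish for $z$ near $\partial\Z$.
\end{itemize}
Here $n_j(z,y)$ stands for $P(X_z\le x_j\mid\bY=y)$, and $\rho_j$ describes who is located at $x_j$. Let $\Sp(\K)$ be the set of $\mu$ that have a crossing plan. The conditions are convex in $(\mu,n_j\mu,\rho_j,v_j\rho_j)$. For $m=1$, the data determine $\rho_1$ and the conditions reduce to \eqref{eq:informal}.

\subsection{The main result}

\begin{theorem}[Crossing plans describe the identified set]\label{thm:main}
For every slope restriction $\K$,
\[
\Theta(\K)\subset\Sp(\K)=\bigcap_{\varepsilon>0}\cl\Theta(\K^\varepsilon).
\]
Moreover, $\cl\Theta(\K)=\Sp(\K)$ in each of the following cases:
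\begin{itemize}
\item[(i)] $\K=B_M$, and $\Sp(B_{M'})$ is nonempty for some $M'<M$;
\item[(ii)] $m=1$, and $\Sp(\mathcal L)$ is nonempty for some slope restriction $\mathcal L$ with $\mathcal L^\varepsilon\subset\K$ for some $\varepsilon>0$.
\end{itemize}
\end{theorem}

Conditions (i) and (ii) say that the data do not reject a slightly tighter restriction. Under either, the sharp bounds on $E[\psi(\bY)]$ for continuous $\psi$ are
\begin{equation}\label{eq:program}
\min_{\mu\in\Sp(\K)}\int\psi\,d\mu\qquad\text{and}\qquad\max_{\mu\in\Sp(\K)}\int\psi\,d\mu .
\end{equation}
The data enter only through $F(x_j|\cdot)$ and $p(\cdot,x_j|\cdot)$. Although the exclusion restriction holds at all doses, observations at other doses add nothing.

The theorem also shows that existence of a plan is the complete testable implication, up to an arbitrarily small enlargement of $\K$. The next result extracts an explicit part of it. For a Borel set $A\subset[0,1]$, put $p(A,x|z)=\int_Ap(y,x|z)\,dy$ and
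\[
I_x(A)=\sup_{z,z'\in\Z}\Big\{F(x|z)-F(x|z')-M\int_{[z,z']}p(A^c,x|\cdot)\Big\},
\]
where the integral is with respect to length along the segment from $z$ to $z'$.

\begin{corollary}[An instrumental inequality for continuous treatments]\label{cor:pearl}
Let $m=1$ and $x=x_1$. Every $\mu\in\Sp(B_M)$ satisfies $\mu(A)\ge I_x(A)$. Hence, if $\Theta(B_M)$ is nonempty, every finite Borel partition $(A_i)$ of $[0,1]$ satisfies
\[
\sum_iI_x(A_i)\le1 .
\]
\end{corollary}

Pearl's inequality reads $\sum_y\max_zP(y,x|z)\le1$. It counts individuals who receive $x$, and Corollary \ref{cor:pearl} counts those who cross it. For a violation, let $F(x|z)$ fall from $0.9$ to $0.1$ and then return. Let the outcomes observed at $x$ be almost always below $1/2$ on the way down and almost always above $1/2$ on the way back. The sum is then close to $1.6$, even if $|\bar v|\le M$ everywhere.

\subsection{Slope restrictions at all doses}

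The bounds \eqref{eq:program} remain valid when slopes are restricted at all doses. For a monotone first stage they also remain sharp for marginal distributions, and they are explicit. Let $G_z(y)=P(Y\le y\mid X=x,Z=z)$.

\begin{theorem}[Closed-form bounds]\label{thm:closed}
Let $d=1$. Let $a,b$ be continuous functions on $[0,1]^2$ with $0\le a(z,x)<\bar v(z,x)<b(z,x)$ for $0<x<1$. Consider the compatible models in which $X_z$ is Lipschitz and $a(z,X_z)\le\partial_zX_z\le b(z,X_z)$ almost everywhere.
\begin{itemize}
\item[(i)] The closure of the identified set for the $m$ marginal laws of $\bY$ is $\Sp_{x_1}\times\dots\times\Sp_{x_m}$. Here $\Sp_x$ is the set of laws $\mu$ such that
\[
\mu(dy)\ge\Big(\int_0^1v(z,y)\,p(y,x|z)\,dz\Big)dy
\]
for some measurable $v$ with $a(z,x)\le v(z,y)\le b(z,x)$ and $\int v(z,y)\,dG_z(y)=\bar v(z,x)$ for almost every $z$.
\item[(ii)] For $0\le y<1$ we have $L_x(y)\le P(Y_x\le y)\le U_x(y)$, where
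\begin{align*}
L_x(y)&=\int_0^1\max\big\{aG_z(y),\ \bar v-b(1-G_z(y))\big\}\,p(x|z)\,dz,\\
U_x(y)&=1-\int_0^1\max\big\{a(1-G_z(y)),\ \bar v-bG_z(y)\big\}\,p(x|z)\,dz,
\end{align*}
and $a,b,\bar v$ are evaluated at $(z,x)$. Each of $L_x$ and $U_x$ is, on $[0,1)$, the distribution function of a member of $\Sp_x$. In particular, the sharp bounds on $E[Y_x]$ are $\int_0^1(1-U_x)$ and $\int_0^1(1-L_x)$, and the sharp bounds on $E[Y_{x_2}-Y_{x_1}]$ are $\int_0^1(L_{x_1}-U_{x_2})$ and $\int_0^1(U_{x_1}-L_{x_2})$.
\item[(iii)] Let $a=0$ and $b=M$. Suppose that at the doses considered, for every $y$, the sets $\{z:\bar v>MG_z(y)\}$ and $\{z:\bar v>M(1-G_z(y))\}$ are intervals, possibly empty. Then the bounds in (ii) are valid and sharp under the sole restriction $|X_z-X_{z'}|\le M|z-z'|$.
\end{itemize}
\end{theorem}

Write $\Delta_x=\max_zF(x|z)-\min_zF(x|z)$. Subtracting the two formulas in (ii) shows that the interval for $E[Y_x]$ has length at most
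\[
1-\Delta_x+\int_0^1\min\{b-\bar v,\ \bar v-a\}\,p(x|z)\,dz .
\]
The term $1-\Delta_x$ is the share of individuals who never reach $x$, and it is present under rank invariance too. The integral is small when the average slope is near either limit. In Example 1, high average compliance thus gives nearly the bounds of \citet{in09}, without their assumption.

Now return to general data and any $d$. Let $\Theta_M$ be the identified set when $|X_z-X_{z'}|\le M|z-z'|$ for all $z,z'$.

\begin{theorem}[A global Lipschitz bound]\label{thm:global}
Let $m=1$. Then $\cl\Theta_M\subset\Sp(B_M)$ for every $M$. There are constants $M_0$ and $C$, depending only on $p$ and $x_1$, such that for $M\ge M_0$ both sets are nonempty and every law in $\Sp(B_M)$ is within total variation distance $CM^{-1/2}$ of a law in $\cl\Theta_M$.
\end{theorem}

For comparison, Corollary \ref{cor:pearl} shows that $\Sp(B_M)$ is at total variation distance at least $\Delta_{x_1}$ from every point mass, however large $M$ is.

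\subsection{How much continuity is needed}

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$. Let $\Theta_\omega$ be the identified set for the law of $\bY$ when $|X_z-X_{z'}|\le\omega(|z-z'|)$ for all $z,z'$. If this set is nonempty, then
\begin{equation}\label{eq:quantile}
|Q(u|z)-Q(u|z')|\le\gamma\,\omega(|z-z'|)\qquad\text{for all }u,z,z'
\end{equation}
holds with $\gamma=1$.

\begin{theorem}[The Lipschitz threshold]\label{thm:threshold}
Let $M=\lim_{t\downarrow0}\omega(t)/t$.
\begin{itemize}
\item[(i)] If $M<\infty$, every compatible model with modulus $\omega$ has $e_x\le E[Y_x]\le1-e_x$ for $0<x<1$, where $e_x=\Delta_x^2/(2M\sqrt d\,\|p\|_\infty)$.
\item[(ii)] If $M=\infty$ and \eqref{eq:quantile} holds for some $\gamma<1$, then $\Theta_\omega$ contains every law on $[0,1]^m$ with a continuous positive density.
\end{itemize}
\end{theorem}

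Part (ii) applies to $\omega(t)=C\sqrt t$ for large $C$. Hence continuity with no stated modulus leaves the law of $\bY$ unrestricted, up to closure. The models in the proof have equicontinuous paths, so they also satisfy Assumption 1 of \citet{g19}. If the population density is smooth and positive, the sharp bounds on the contrast $P(Y_{0.75}\le y)-P(Y_{0.25}\le y)$ in his application are therefore $-1$ and $1$ under continuity alone. Narrower computed intervals then reflect the grid, the sampled paths or the penalty. The restriction in Example 2 does give informative population bounds.

\section{Practical implementation}\label{sec:practical}

We state the finite program for $d=1$ and $\K_j=[a,b]$, with constants $a\le b$ of any sign. Divide the instrument range at the points $l/s$. Partition the outcome range into $q$ equal intervals $A$, and let $C=C_1\times\dots\times C_m$ run over the $q^m$ product cells. The unknowns are nonnegative numbers $\mu(C)$, $N_j(l,C)$ for $0\le l\le s$, and $\rho_j(l,C)$ for $1\le l\le s$. The constraints are
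\begin{equation}\label{eq:finite}
\begin{gathered}
\sum_C\mu(C)=1,\qquad N_1(l,C)\le\dots\le N_m(l,C)\le\mu(C),\\
\sum_CN_j(l,C)=F(x_j|l/s),\qquad \sum_{C:\,C_j=A}\rho_j(l,C)=\int_{(l-1)/s}^{l/s}p(A,x_j|z)\,dz,\\
a\,\rho_j(l,C)\le N_j(l-1,C)-N_j(l,C)\le b\,\rho_j(l,C).
\end{gathered}
\end{equation}

\begin{proposition}[Finite outer approximation]\label{prop:finite}
Let $\psi$ be continuous and $\Sp(\K)$ nonempty. The maximum of $\sum_C\mu(C)\sup_C\psi$ subject to \eqref{eq:finite} is at least the upper bound in \eqref{eq:program}, and converges to it as $s,q\to\infty$.
\end{proposition}

Replacing $\psi$ by $-\psi$ gives the lower bound. The bounds are thus valid on every grid. On the $17$-point grids of \citet{g19} there are $17^{34}>10^{41}$ pairs of paths. With $s=q=16$ and two doses, \eqref{eq:finite} has fewer than $20{,}000$ unknowns.

\section{A worked example}\label{sec:demo}

Let $d=1$ and $0<\bar v<1$ at all interior doses. At the dose $x$, suppose that the average slope equals $c$ for all $z$ and that the observed outcome is uniform on $[0,1]$ for all $z$. The sets in Theorem \ref{thm:closed}(iii) are then empty or all of $[0,1]$. Theorems \ref{thm:closed} and \ref{thm:threshold} give the following sharp bounds on $E[Y_x]$. The last row is the limit $\Gamma\downarrow1$.

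\begin{center}
\begin{tabular}{l|c|c}
Restriction on the first stage & Bounds & $c=0.8$, $\Delta_x=0.9$\\\hline
$|X_z-X_{z'}|\le|z-z'|^\beta$, $0<\beta<1$ & $[0,1]$ & $[0,1]$\\
$|X_z-X_{z'}|\le2|z-z'|$ & $[c\Delta_x/4,\ 1-c\Delta_x/4]$ & $[0.18,0.82]$\\
$|X_z-X_{z'}|\le|z-z'|$ & $[c\Delta_x/2,\ 1-c\Delta_x/2]$ & $[0.36,0.64]$\\
Example 3, $\Gamma=1.25$ & $[\Delta_x/(1+\Gamma),\ 1-\Delta_x/(1+\Gamma)]$ & $[0.40,0.60]$\\
Rank invariance & $[\Delta_x/2,\ 1-\Delta_x/2]$ & $[0.45,0.55]$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

A bound on how fast individuals respond to an instrument partially identifies the effect of a continuous treatment, with no restriction on outcomes beyond continuity. When the bound is imposed near the doses of interest, a count of crossings captures all of this information and the program over paths is unnecessary.

Some questions remain. For a fixed global Lipschitz constant without monotonicity, we have exact bounds only under the condition in Theorem \ref{thm:closed}(iii). Otherwise we have the valid outer set of Theorem \ref{thm:main} and the approximation in Theorem \ref{thm:global}. The results concern a scalar treatment and a continuous instrument, and they are statements about the population. Inference for \eqref{eq:finite}, whose coefficients are known and whose right-hand side must be estimated, is a natural next step.

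\appendix
\section{Proofs}

We abbreviate $F_j(z)=F(x_j|z)$ and $p_j(z,y_j)=p(y_j,x_j|z)$.

\subsection{Limits of plans}

\begin{lemma}\label{lem:closed}
Suppose $\mu^k$ has a crossing plan for inputs $(F_j^k,p_j^k,\K^k)$ that converge uniformly to $(F_j,p_j,\K)$, and $\mu^k\to\mu$ weakly. Then $\mu\in\Sp(\K)$. In particular, $\Sp(\K)$ is compact and equals $\bigcap_{\varepsilon>0}\Sp(\K^\varepsilon)$.
\end{lemma}

\begin{proof}
The measures $n_j^k\,d\mu^k\,dz$, $\rho_j^k$ and $v_j^k\rho_j^k$ have bounded total variation on a compact space. Along a subsequence they converge weakly, say to $N_j$, $\rho_j$ and $J_j$. The inequalities $0\le N_1\le\dots\le N_m\le dz\otimes\mu$ hold in the limit, which gives ordered densities $n_j\in[0,1]$. The marginal conditions pass to the limit, and so does (P3), with $J_j$ in place of $v_j\rho_j$. For continuous $\psi\ge0$ and $e\in\mathbb R^d$ we also obtain
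\begin{equation}\label{eq:support}
\int\psi\,e\cdot dJ_j\le\int\psi\,\max_{v\in\K_j(z)}(e\cdot v)\,d\rho_j .
\end{equation}
Hence $J_j$ has a density $v_j$ with respect to $\rho_j$. Letting $e$ run over a countable dense set shows that $v_j\in\K_j(z)$, $\rho_j$-almost everywhere.
\end{proof}

\subsection{Constructing a model from a plan}\label{app:construct}

Call a function \emph{regular} if it is continuous and has a continuous gradient in $z$. The construction starts from a continuous probability density $f$ on $[0,1]^m$ and regular functions $N_j(z,y)$ with
\begin{equation}\label{eq:strict}
0<N_1<\dots<N_m<f,\qquad\int N_j(z,y)\,dy=F_j(z).
\end{equation}
Set $x_0=0$, $x_{m+1}=1$, $N_0=0$ and $N_{m+1}=f$. On the $i$th \emph{gap} $[x_i,x_{i+1}]$, $0\le i\le m$, define
\[
D_i=N_{i+1}-N_i,\qquad P_i=F_{i+1}-F_i,\qquad R^\infty_z(x)=N_i+D_i\,\frac{F(x|z)-F_i}{P_i}.
\]
Thus $\int D_i\,dy=P_i$. The construction has two parameters: a width $\eta$, less than one twelfth of the shortest gap, and an integer $n$.

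\emph{Outcome paths.} The \emph{knots} are the points $x_0,\dots,x_{m+1}$, the points $x_j\pm\eta$ for $1\le j\le m$, and the points that divide each gap into six equal parts. Attach independent uniform angles in $\mathbb R/\mathbb Z$ to the knots. Write $\alpha$ for the vector of angles, $P_0$ for its law and $E_0$ for the expectation.

Let $t<t'$ be consecutive knots, and let $V\in[0,1)$ represent $\alpha_{t'}-\alpha_t$. On $[t,t']$ put
\[
\phi(x)=\alpha_t+(n'+V)\frac{x-t}{t'-t}\pmod1,
\]
where $n'=0$ if $t$ or $t'$ is one of $x_1,\dots,x_m$, and $n'=n$ otherwise. The path $\phi$ is continuous. The variable $V$ is uniform, and it is independent of each of $\alpha_t$ and $\alpha_{t'}$ separately. Hence $\phi(x)$ is uniform for every $x$.

Let $T(\theta)=2\operatorname{dist}(\theta,\mathbb Z)$, $H(x)=T(\phi(x))$ and $\bH=(H(x_1),\dots,H(x_m))$. Under $P_0$, each $H(x)$ is uniform on $[0,1]$ and $\bH$ is uniform on $[0,1]^m$. If $x$ is at distance at least $\eta$ from all the doses, then $\phi(x)$ is independent of $\bH$. From now on $f$, $N_j$, $D_i$ and $R^\infty$ are evaluated at $y=\bH$.

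\emph{A provisional density of the treatment.} Let $\ell_j(z,y)$ be regular functions, and let $\chi_j:[0,1]\to[0,1]$ be continuous functions that may depend on $\eta$. Both will be chosen in each application. On the \emph{zone} $|x-x_j|\le2\eta$, put
\[
r^j_z(x)=p(H(x),x|z)+\chi_j(x)\big\{\ell_j(z,\bH)-E_0[\ell_j(z,\bH)\mid\phi(x)]\big\}.
\]
Let $\bar\ell_j$ be the $y_j$-marginal of $\ell_j$, and let $\xi=\min\{1,|x-x_j|/\eta\}$. The conditional expectation is
\begin{equation}\label{eq:cond}
E_0[\ell_j(z,\bH)\mid\phi(x)]=\int_0^1\bar\ell_j\big(z,T(\phi(x)\mp\xi t)\big)\,dt,
\end{equation}
with the minus sign for $x>x_j$. Indeed, for $|x-x_j|\le\eta$ we have $\phi(x)=\alpha_{x_j}\pm\xi V$, and $V$ is independent of $\phi(x)$. For $|x-x_j|\ge\eta$ both sides equal $\int\ell_j\,dy$.

Let $\theta_j(x)$ equal $1$ for $|x-x_j|\le\eta$, vanish outside the zone, and be linear in between. On the $i$th gap, put
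\[
r^0_z(x)=\sum_j\theta_j(x)\,r^j_z(x)+\Big(1-\sum_j\theta_j(x)\Big)\,p(H(x),x|z)\,\frac{D_i}{P_i}.
\]
This function is regular in $(z,x)$.

\begin{lemma}\label{lem:realize}
Suppose that each $r^j$, $j\ge1$, is bounded below on its zone by a positive constant, uniformly over $z$, $\alpha$, small $\eta$ and all $n$. For small $\eta$ and then large $n$, there is a positive regular function $r_z(x)$, depending on $\alpha$, with the following properties. Write $R_z(x)=\int_0^xr_z$.
\begin{itemize}
\item[(a)] We have $R_z(x_j)=N_j$ for $0\le j\le m+1$, and $r=r^0$ on the zones.
\item[(b)] As $n\to\infty$ and then $\eta\to0$, the functions $r-r^0$, $R-R^\infty$ and $\nabla_z(R-R^\infty)$ tend to zero uniformly in $(z,x,\alpha)$.
\item[(c)] There is a compatible model with $Y_x=H(x)$ and $X_z=R_z^{-1}(u)$, where $0<u<f(\bH)$, in which $\bY$ has density $f$. Its first-stage paths are continuously differentiable, and $\nabla_zX_z=-(\nabla_zR_z/r_z)(X_z)$.
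\end{itemize}
\end{lemma}

\begin{proof}
Wherever $\sum_j\theta_j<1$, the angle $\phi(x)$ is independent of $\bH$. Since $E_0D_i=P_i$, it follows that
\begin{equation}\label{eq:match}
E_0[r^0_z(x)\mid\phi(x)]=p(H(x),x|z)\qquad\text{for all }z,x.
\end{equation}
Both $r^0$ and $\nabla_zr^0$ are bounded uniformly in $\eta$ and $n$, and the zones have total length $O(\eta)$. Outside the zones, $\phi$ moves at constant speed between consecutive knots and makes at least $n$ turns between them. During each turn $H$ is uniformly spread over $[0,1]$. Uniform continuity of $p$ and $\nabla_zp$ therefore gives, on the $i$th gap,
\begin{equation}\label{eq:average}
\int_{x_i}^xr^0_z\ -\ \frac{D_i}{P_i}\,\{F(x|z)-F_i\}\ \longrightarrow\ 0,
\end{equation}
together with the gradient in $z$, uniformly in $(z,x,\alpha)$.

We now remove the error in \eqref{eq:average} at $x=x_{i+1}$ without disturbing \eqref{eq:match}. For each of the two closed halves $I$ of the $i$th gap, set
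\[
e_I(z)=\frac{D_i}{P_i}\int_Ip(x|z)\,dx-\int_Ir^0_z(x)\,dx .
\]
By \eqref{eq:match}, $E_0e_I=0$. By \eqref{eq:average}, $e_I$ and $\nabla_ze_I$ tend to zero uniformly. The variable $e_I$ depends only on $\bH$ and on the angles at knots in $I$.

Let $\beta_I$ be a fixed continuous probability density supported in the middle third of the \emph{other} half of the gap. On this support, $\phi(x)$ depends on two angles that belong neither to knots in $I$ nor to doses. So $\phi(x)$ is independent of $e_I$ there. Define
\[
r_z(x)=r^0_z(x)+\sum_Ie_I(z)\,\beta_I(x).
\]
Then \eqref{eq:match} holds with $r$ in place of $r^0$, and $r_z$ integrates to exactly $D_i$ over the $i$th gap. The supports of the $\beta_I$ miss the zones. This proves (a) and (b). Since $r^0$ has a positive lower bound that does not depend on $\eta$ or $n$, the function $r$ is eventually positive.

Let $W=(\alpha,u)$ have law $P_0(d\alpha)\,du$ on $\{0<u<f(\bH)\}$, independently of $Z$. This is a probability law, and under it $\bH$ has density $f$. By (a), $R_z$ is an increasing bijection from $[0,1]$ to $[0,f(\bH)]$. Put $Y_x=H(x)$ and $X_z=R_z^{-1}(u)$. For bounded measurable $\psi$, the substitution $u=R_z(x)$ and \eqref{eq:match} give
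\[
E[\psi(Y_{X_z},X_z)]=E_0\int_0^1\psi(H(x),x)\,r_z(x)\,dx=\iint\psi(y,x)\,p(y,x|z)\,dy\,dx .
\]
So the model is compatible. The formula for $\nabla_zX_z$ follows from the implicit function theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Part 1: every model has a plan.} Take a compatible model that satisfies Assumption \ref{ass:slope}. Let $\mu$ be the law of $\bY$ and $n_j(z,y)=P(X_z\le x_j\mid\bY=y)$. Then (P1) holds.

Fix $j$, and let $\bY^x$ be $\bY$ with its $j$th coordinate replaced by $Y_x$. For small $t<\delta$, let $\kappa_t$ be a continuous probability density supported in $[x_j-t,x_j+t]$. Define measures $\rho^t$ and $J^t$ by
\[
\int\psi\,d\rho^t=E\int_\Z\psi(z,\bY^{X_z})\,\kappa_t(X_z)\,dz,\qquad
\int\psi\,dJ^t=E\int_\Z\psi(z,\bY^{X_z})\,\kappa_t(X_z)\,\nabla_zX_z\,dz .
\]
They satisfy \eqref{eq:support}. The $(z,y_j)$-marginal of $\rho^t$ has density $\int\kappa_t(x)p(y_j,x|z)\,dx$, which tends to $p_j$. Along a sequence $t\to0$ the measures thus have weak limits $\rho_j$ and $J_j$ that satisfy (P2) and \eqref{eq:support}. As in Lemma \ref{lem:closed}, $J_j=v_j\rho_j$ with $v_j\in\K_j(z)$.

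Let $\psi$ be as in (P3). Since $Y_x$ is continuous, the random function
\[
\Psi(z,x)=\int_x^1\kappa_t(x')\,\psi(z,\bY^{x'})\,dx'
\]
is continuously differentiable. It is locally constant in $x$ off the support of $\kappa_t$. Hence $z\mapsto\Psi(z,X_z)$ is locally Lipschitz. It vanishes near $\partial\Z$, so its gradient integrates to zero. The chain rule gives
\[
E\int_\Z\int_0^1\kappa_t(x)\,1\{X_z\le x\}\,\nabla_z\psi(z,\bY^x)\,dx\,dz=\int\psi\,dJ^t .
\]
We have $P(X_z=x_j)=0$ for every $z$. By bounded convergence and continuity of $Y_x$, the left side tends to $\iint n_j\nabla_z\psi\,d\mu\,dz$. This proves (P3).

Thus $\Theta(\K)\subset\Sp(\K)$ for every $\K$. Lemma \ref{lem:closed} then gives $\bigcap_\varepsilon\cl\Theta(\K^\varepsilon)\subset\Sp(\K)$.

\medskip
\emph{Part 2: smoothing a plan.} Let $\mu\in\Sp(\K)$ and $\varepsilon>0$. Let $q_\sigma$ be the transition density at time $\sigma$ of reflected Brownian motion on $[0,1]$. It is smooth, symmetric and strictly positive, and it is an approximate identity as $\sigma\to0$. Let $\zeta$ be a smooth probability density with compact support in $(-1,1)^d$. For $0<\tau<1/2$ put $z_\tau=(\tau,\dots,\tau)+(1-2\tau)z$. For a measure $\nu$ on $\Z\times[0,1]^m$, define
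\begin{equation}\label{eq:smooth}
\tilde\nu(z,y)=\int\tau^{-d}\zeta\Big(\frac{z'-z_\tau}{\tau}\Big)\prod_{i=1}^mq_\sigma(y_i,y_i')\,\nu(dz',dy').
\end{equation}
Apply this to $dz\otimes\mu$, $n_j\,d\mu\,dz$, $\rho_j$ and $v_j\rho_j$, and call the results $\tilde f$, $\tilde N_j$, $\tilde\rho_j$ and $\tilde J_j$. The density $\tilde f$ does not depend on $z$ or $\tau$, and it tends weakly to $\mu$ as $\sigma\to0$. By (P1) and (P3),
\[
0\le\tilde N_1\le\dots\le\tilde N_m\le\tilde f,\qquad-\nabla_z\tilde N_j=(1-2\tau)\tilde J_j .
\]
We use four further facts.
\begin{itemize}
\item The function $\tilde F_j=\int\tilde N_j\,dy$ tends to $F_j$ in $C^1(\Z)$ as $\tau\to0$.
\item The $y_j$-marginal $\tilde p_j$ of $\tilde\rho_j$ tends uniformly to $p_j$ as $\sigma,\tau\to0$.
\item We have $\tilde\rho_j\ge(\min q_\sigma)^m\min p$, whatever $\tau$ is.
\item The ratio $\tilde J_j/\tilde\rho_j$ is an average of points of the sets $\K_j(z')$ with $|z'-z|=O(\tau)$. By convexity, its distance from $\K_j(z)$ tends to zero uniformly as $\tau\to0$.
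\end{itemize}
For $0<s<1$, put
\[
f=(1-s)\tilde f+s,\qquad N_j=(1-s)\tilde N_j+E_j,\qquad E_j=F_j-(1-s)\tilde F_j,\qquad\ell_j=\tilde\rho_j\,p_j/\tilde p_j .
\]
Choose $\sigma$ small, then $s$ small, then $\tau$ small. Since $E_j\to sF_j$ in $C^1$ and $0<F_1<\dots<F_m<1$, condition \eqref{eq:strict} holds. The function $\ell_j$ is regular and positive, and $\bar\ell_j=p_j$. Finally,
\[
-\frac{\nabla_zN_j}{\ell_j}=\frac{\tilde p_j}{p_j}\Big\{(1-s)(1-2\tau)\frac{\tilde J_j}{\tilde\rho_j}-\frac{\nabla_zE_j}{\tilde\rho_j}\Big\}\in\K_j^{\varepsilon/2}(z)
\]
by the four facts. The density $f$ can be made as close to $\mu$ as we wish.

\medskip
\emph{Part 3: realizing the plan.} Use Appendix \ref{app:construct} with these $f$, $N_j$ and $\ell_j$. Take $\chi_j$ with $\chi_j(x_j)=1$ and support in $|x-x_j|\le\gamma\eta$, for a small constant $\gamma>0$. On this support, \eqref{eq:cond} and $\bar\ell_j=p_j$ show that $E_0[\ell_j\mid\phi(x)]$ differs from $p(H(x),x|z)$ by at most $C\gamma$, where $C$ depends only on $p$. Hence
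\[
r^j\ge(1-\chi_j)\min p+\chi_j(\min\ell_j-C\gamma),
\]
and Lemma \ref{lem:realize} applies if $\gamma$ is small. Fix admissible $\eta$ and $n$.

At $x=x_j$ we have $r_z=\ell_j$ and $\nabla_zR_z=\nabla_zN_j$, so $-\nabla_zR_z/r_z\in\K_j^{\varepsilon/2}(z)$. The functions $r_z$ and $\nabla_zR_z$ are continuous in $x$, uniformly in $(z,\alpha)$. So there is a constant $\delta>0$ such that $\nabla_zX_z\in\K_j^\varepsilon(z)$ whenever $|X_z-x_j|<\delta$. The law with density $f$ therefore belongs to $\Theta(\K^\varepsilon)$. This proves $\Sp(\K)\subset\cl\Theta(\K^\varepsilon)$.

\medskip
\emph{Part 4: removing the enlargement.} Let $\mu\in\Sp(\K)$, and let $\mu'$ have a plan for the tighter restriction. Put $\mu_t=(1-t)\mu+t\mu'$ for $0<t<1$, and mix the measures $n_j\,d\mu\,dz$ and $v_j\rho_j$ of the two plans in the same way.

In case (i), put $M_t=(1-t)M+tM'<M$. The mixture of the $v_j\rho_j$ is bounded in norm by $M_t\rho_{j,t}$, where $\rho_{j,t}=\{(1-t)M\rho_j+tM'\rho_j'\}/M_t$ satisfies (P2). So $\mu_t\in\Sp(B_{M_t})$. In case (ii), both plans have the same $\rho_1$, so $\mu_t\in\Sp((1-t)\K+t\mathcal L)$.

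In either case some enlargement of the new restriction lies inside $\K$. Part 3 gives $\mu_t\in\cl\Theta(\K)$, and we let $t\to0$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:pearl} and Proposition \ref{prop:finite}}

Given a plan and a Borel set $C\subset[0,1]^m$, put $N_j(z,C)=\int_Cn_j(z,y)\,\mu(dy)$. Apply (P3) to a product $\psi_1(z)\psi_2(y)$. For fixed $\psi_1$ this is an identity between measures in $y$, so it extends to $\psi_2=1_C$. Thus $-\nabla_zN_j(\cdot,C)$ is the $z$-marginal of $1_Cv_j\rho_j$, which has a bounded density by (P2). We use the Lipschitz version of $N_j(\cdot,C)$. The relations in (P1), integrated over $C$ or summed over a finite partition, then hold for every $z$. For $m=1$,
\begin{equation}\label{eq:flux}
-\nabla_zN_1(z,A)=\int_Av_1(z,y)\,p(y,x_1|z)\,dy .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:pearl}]
By \eqref{eq:flux}, $|\nabla_zN_1(z,A^c)|\le Mp(A^c,x|z)$ almost everywhere. The right side is continuous, so the bound can be integrated along every segment. Since $N_1(z,A)=F(x|z)-N_1(z,A^c)$ lies in $[0,\mu(A)]$,
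\[
\mu(A)\ge N_1(z,A)-N_1(z',A)\ge F(x|z)-F(x|z')-M\int_{[z,z']}p(A^c,x|\cdot).
\]
Summing over a partition and using Theorem \ref{thm:main} gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
A plan yields a solution of \eqref{eq:finite}: take $N_j(l/s,C)$ and the $\rho_j$-measure of $[(l-1)/s,l/s]\times C$. This proves the inequality.

Conversely, take an optimal solution of \eqref{eq:finite}. Spread $\mu$, $N_j$ and $\rho_j$ uniformly over their cells, and interpolate $N_j$ linearly in $z$. The result is a plan for the piecewise linear interpolant of $F_j$ and the cell averages of $p_j$. These inputs converge uniformly as $s,q\to\infty$. By Lemma \ref{lem:closed}, every weak limit point of the resulting laws lies in $\Sp(\K)$. Uniform continuity of $\psi$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closed}}

\begin{proof}
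\emph{Necessity in (i).} Fix a dose $x$ and put $\K_1(z)=[a(z,x),b(z,x)]$. A model as in the theorem satisfies Assumption \ref{ass:slope} at $x$ with $\K^\varepsilon$, for every $\varepsilon>0$. So the law $\mu$ of $Y_x$, and any weak limit of such laws, lies in $\Sp(\K)$. By \eqref{eq:flux},
\[
\mu(A)\ge N_1(0,A)-N_1(1,A)=\int_0^1\!\!\int_Av_1\,p(y,x|z)\,dy\,dz .
\]
Taking $A=[0,1]$ in \eqref{eq:flux} gives $\int v_1\,dG_z=\bar v$. Hence $\mu\in\Sp_x$.

\medskip
\emph{Sufficiency in (i).} Let $\mu_j\in\Sp_{x_j}$, with associated functions $v_j$. The measure $(\int v_jp_j\,dz)\,dy$ has mass $\Delta_{x_j}<1$. So
\[
\mu_j=\Big(\int v_jp_j\,dz\Big)dy+(1-\Delta_{x_j})\,\nu_j
\]
for a probability measure $\nu_j$.

For small $t>0$, the function $(1-t)v_j+t\bar v(\cdot,x_j)$ stays a positive distance away from $a(\cdot,x_j)$ and $b(\cdot,x_j)$. Smooth it as in \eqref{eq:smooth}, with one outcome coordinate, to obtain $u_j(z,y)$. As $\sigma,\tau\to0$, the function $u_j$ eventually keeps half of that distance and converges in $L^1$. Its conditional mean $\bar u_j(z,x)=\int u_j(z,y)\,p(y,x|z)\,dy/p(x|z)$ converges at $x=x_j$ to $\bar v(z,x_j)$, uniformly in $z$, by uniform continuity of $p$. Put
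\[
v(z,x,y)=\bar v(z,x)+\sum_j\chi_j(x)\{u_j(z,y)-\bar u_j(z,x)\},
\]
where the $\chi_j$ are smooth, take values in $[0,1]$, equal $1$ at $x_j$ and have small disjoint supports in $(0,1)$. Then $v$ is smooth, $a<v<b$ for $0<x<1$, and $\int vp\,dy=-\partial_zF$. Moreover, $v(\cdot,x_j,\cdot)$ is as close to $v_j$ in $L^1$ as we wish.

Define $w$ by
\[
w(z,x,y)\,p(y,x|z)=-\int_0^y\{\partial_zp+\partial_x(vp)\}\,dy' .
\]
Then $\partial_zp+\partial_x(vp)+\partial_y(wp)=0$. Also $w=0$ at $y\in\{0,1\}$ and $v=0$ at $x\in\{0,1\}$. The smooth field $(v,w)$ therefore generates a flow of diffeomorphisms of the unit square. Start it from a point with density $p(\cdot,\cdot|0)$ and call the trajectory $(X_z,\hat Y_z)$. By Liouville's formula, $(\hat Y_z,X_z)$ has density $p(\cdot,\cdot|z)$ for all $z$.

Almost surely $X_z$ stays in $(0,1)$, where $v>0$. So $X_z$ is strictly increasing, and $Y_{X_z}=\hat Y_z$ defines a continuous function $Y_x$ on $[X_0,X_1]$. At each dose $x_j$ outside this interval, let $Y_{x_j}$ be an independent draw from $\nu_j$. Extend $Y_x$ to $[0,1]$ by linear interpolation and by constants at the ends. This model is compatible and obeys the slope bounds.

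For continuous $\psi$ and $\kappa_t$ as in the proof of Theorem \ref{thm:main}, a change of variables gives
\[
E\int_{X_0}^{X_1}\kappa_t(x)\psi(Y_x)\,dx=\iiint\kappa_t(x)\psi(y)\,v\,p\,dy\,dx\,dz .
\]
Let $t\to0$. The law of $Y_{x_j}$ restricted to the event $\{X_0<x_j<X_1\}$ has density $\int v(z,x_j,y)\,p_j\,dz$ and mass $\Delta_{x_j}$. On the complementary event it is $(1-\Delta_{x_j})\nu_j$. So the marginal laws approximate $\mu_1,\dots,\mu_m$ simultaneously.

\medskip
\emph{Part (ii).} Any admissible $v$ satisfies
\[
\int_0^yv\,dG_z\ge\max\{aG_z(y),\ \bar v-b(1-G_z(y))\}.
\]
Equality holds for all $y$ if $v=a$ where $G_z\le(b-\bar v)/(b-a)$ and $v=b$ elsewhere. Placing the remaining mass $1-\Delta_x$ at $1$ gives a member of $\Sp_x$ with distribution function $L_x$. Reversing the order of the outcomes gives the statement for $U_x$. The bounds on means follow by integration and the product form in (i).

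\medskip
\emph{Part (iii).} Under the Lipschitz bound alone, Corollary \ref{cor:pearl} gives
\[
P(Y_x\le y)\ge\sup_{z\le z'}\int_z^{z'}\{\bar v(t,x)-M(1-G_t(y))\}\,p(x|t)\,dt .
\]
The set where the integrand is positive is an interval, so the supremum equals $L_x(y)$. The same argument with $A=(y,1]$ gives $U_x(y)$. The bounds are therefore valid. They are sharp because the models constructed for $a=0$ and $b=M$ satisfy the Lipschitz bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
The inclusion follows from Theorem \ref{thm:main} and Lemma \ref{lem:closed}. For large $M$, the uniform law belongs to $\Sp(B_M)$, with $n_1=F_1$ and $v_1=-\nabla_zF_1/p_1$.

Let $\mu\in\Sp(B_M)$. Below, $c$ and $C$ denote positive constants that depend only on $p$ and $x_1$. Put $\tau=C_0M^{-1/2}$ and $s=C_1\tau$. We choose $C_1\ge1$ large, then $C_0\ge1$ large, and then $M_0$ large, so that in particular $s<1/2$.

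\medskip
\emph{Step 1: a plan with few crossings.} Smooth a plan for $\mu$ by \eqref{eq:smooth}, with any $\sigma\le\tau^2$. Smoothness of $p$ gives $\|\tilde F_1-F_1\|_{C^1}\le C\tau$ and $\tilde p_1\le(1+C\tau)p_1$. Using (P3) for the first bound below, and differentiating the kernel for the second,
\[
|\nabla_z\tilde N_1|\le(1+C\tau)Mp_1,\qquad|\nabla_z\tilde N_1|\le C\tilde f/\tau .
\]
Let $\lambda(y)=\tau^{-1}+\max_z|\nabla_z\tilde N_1(z,y)|$ and $\pi=\lambda/\int\lambda$. Then $\lambda\le CM$ and $\tau^{-1}\le\int\lambda\le C\tau^{-1}$, so that $c\tau\lambda\le\pi\le\tau\lambda$. Put
\[
E_1=F_1-(1-s)\tilde F_1,\qquad f=(1-s)\tilde f+s\pi,\qquad N_1=(1-s)\tilde N_1+E_1\pi .
\]
Since $E_1=sF_1+(1-s)(F_1-\tilde F_1)$, a large $C_1$ gives $cs\le E_1\le(1-c)s$ and $|\nabla_zE_1|\le Cs$. Hence \eqref{eq:strict} holds, and
\begin{equation}\label{eq:estimates}
\begin{gathered}
\min\{D_0,D_1\}\ge c\tau^2\lambda,\qquad|\nabla_zN_1|\le C\lambda,\\
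|\nabla_zN_1|\le\{(1-s)(1+C\tau)+Cs\tau\}Mp_1\le(1-s/2)Mp_1 .
\end{gathered}
\end{equation}
By uniform approximation, choose a regular $\ell_1$ with
\[
|\nabla_zN_1|/M<\ell_1\le(1-s/3)p_1,\qquad\int\ell_1\,dy\le C/(\tau M).
\]

\medskip
\emph{Step 2: the construction applies.} Use Appendix \ref{app:construct} with $\chi_1\equiv1$. If $\xi\le\tau$, the expectation \eqref{eq:cond} is at most
\[
(1-s/3)(1+C\tau)\,p_1(z,H(x))\le(1-s/4)\,p_1(z,H(x))
\]
for large $C_1$. If $\xi>\tau$, it is an average over an arc of length $\xi$. It is then at most $\tau^{-1}\int\ell_1\,dy\le C/C_0^2\le\frac12\min p$ for large $C_0$. For small $\eta$ it follows that $r^1\ge\ell_1$ on the zone. Lemma \ref{lem:realize} gives a compatible model in which $Y_{x_1}$ has density $f$.

\medskip
\emph{Step 3: the speed is at most $M$ everywhere.} Here $o(1)$ refers to the limit in Lemma \ref{lem:realize}(b). On the zone,
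\[
|\nabla_zR|\le|\nabla_zN_1|+o(1),\qquad r\ge\min\{\ell_1,cD_0,cD_1\}.
\]
By \eqref{eq:estimates} and $\tau^2=C_0^2/M$, this minimum exceeds $|\nabla_zN_1|/M$ when $C_0$ is large. By compactness it does so by a margin that is independent of $\eta$ and $n$.

Off the zone, in gap $i$, the definition of $R^\infty$ gives $|\nabla_zR|\le|\nabla_zN_1|+CD_i+o(1)$, while $r\ge cD_i-o(1)$. By \eqref{eq:estimates}, their ratio is at most $CM/C_0^2+C+o(1)$. This is less than $M$ for large $C_0$ and $M_0$.

So $|\nabla_zX_z|\le M$ for suitable $\eta$ and $n$, and the law with density $f$ lies in $\Theta_M$. Let $\sigma\to0$ along a sequence for which $\pi$ converges weakly to a law $\nu$. Then $(1-s)\mu+s\nu\in\cl\Theta_M$. Its total variation distance from $\mu$ is at most $s=C_0C_1M^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

\begin{proof}
(i) Concavity gives $\omega(t)\le Mt$. Put $B=M\sqrt d\,\|p\|_\infty$. Corollary \ref{cor:pearl} gives $P(Y_x>y)\ge\Delta_x-By$ for $0\le y\le1$, and in particular $\Delta_x\le B$. Integrating over $0\le y\le\Delta_x/B$ gives $E[Y_x]\ge\Delta_x^2/(2B)$. The upper bound is symmetric.

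(ii) Let $f$ be a continuous positive density. Apply Lemma \ref{lem:realize} with $N_j=fF_j$ and $\ell_j=0$. Then $R^\infty_z(x)=f(\bH)F(x|z)$. By part (b) of the lemma, $r$ is eventually bounded below and $|\nabla_zR|$ is eventually bounded above, by positive constants that do not depend on $\eta$ or $n$. So the paths $X_z$ have a Lipschitz constant $L$ that does not depend on $\eta$ or $n$. Since $f$ and $p$ are bounded below, part (b) also gives
\[
\epsilon:=\sup_{z,\alpha,u}\big|X_z-Q\big(u/f(\bH)\,\big|\,z\big)\big|\longrightarrow0 .
\]
Because $\omega(t)/t\to\infty$, there is $t_0>0$ with $Lt\le\omega(t)$ for $t\le t_0$. Choose $\eta$ and $n$ so that $2\epsilon\le(1-\gamma)\omega(t_0)$.

Let $t=|z-z'|$. If $t\le t_0$, then $|X_z-X_{z'}|\le Lt\le\omega(t)$. If $t>t_0$, then \eqref{eq:quantile} gives $|X_z-X_{z'}|\le\gamma\omega(t)+2\epsilon\le\omega(t)$. The model thus has modulus $\omega$, and in it $\bY$ has density $f$.
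\end{proof}

\end{document}
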